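# The Consistent Boundary Norm for Convection-Diffusion Equations on Curved Level-Set Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent PINN losses for convection-diffusion equations measure the boundary residual in $H^{1/2}$, a norm inherited from the Laplace equation. We find the boundary norm that is equivalent to the resulting error uniformly in the diffusion coefficient $\varepsilon$. For smooth planar domains and variable flows with nondegenerate boundary tangencies, we give an explicit double integral equivalent to the energy error. For domains that are convex along the flow, such as a disk in a constant flow, we give one equivalent to the $H^1$ error. Both contain a truncated $H^{1/4}$ seminorm and a term that compares the inflow and outflow ends of thin tubes of streamlines. This comparison is necessary. The $H^{1/2}$ penalty has condition number of order $\varepsilon^{-1}$. The best penalty whose kernel decreases along the boundary has condition number of order $\varepsilon^{-1/4}$ for the energy error and $\varepsilon^{-1}$ for the $H^1$ error. The new penalties have bounded condition number.

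## 1. Introduction

### 1.1 Background and motivation

Consider the problem
$$\mathcal Lu:=-\varepsilon\Delta u+b\cdot\nabla u+cu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma=\partial\Omega, \tag{1.1}$$
with $\Omega\subset\mathbb R^2$ and $\varepsilon$ small. A physics-informed neural network (PINN) chooses a trial function $v$ by penalising an interior residual and the boundary residual $r=g-v|_\Gamma$. The error caused by $r$ is the function $Pr$ defined by
$$\mathcal L(Pr)=0,\qquad Pr|_\Gamma=r .$$
For the Laplacian, the Dirichlet integral of $Pr$ is equivalent to the Douglas–Gagliardo integral of $r$ [4]. This is the reason for the $H^{1/2}$ penalty in consistent PINNs [2, 17].

Singh [18] carries this penalty over to (1.1) on curved domains and modifies only the interior norm. His error bound has a constant of order $\varepsilon^{-1}$, and he leaves an $\varepsilon$-uniform estimate open. We ask the corresponding question about the boundary term:

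*Which explicit norm of $r$ is equivalent to the size of $Pr$, with constants independent of $\varepsilon$?*

Where the flow crosses the boundary, a half-plane calculation gives $\|r\|_{L^2}^2+\varepsilon|r|_{H^{1/2}}^2$ for the energy. On a curved domain the flow also becomes tangent to the boundary, and two further effects appear there. The equation behaves like a heat equation along $\Gamma$. Moreover, short streamlines connect inflow points to outflow points, so the error depends on whether the values of $r$ at the two ends agree.

### 1.2 Prior work and the open question

**Consistent losses.** Bonito, DeVore, Petrova and Siegel [2] introduced the discrete $H^{1/2}$ penalty, and Singh [17, 18] extended it to level-set domains. See also [6]. Weak imposition of Dirichlet data for convective problems combines a flux term with a diffusive penalty [1, 7]. None of these works gives a boundary norm equivalent to the error uniformly in $\varepsilon$.

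**Robust interior norms.** For homogeneous Dirichlet data, Verfürth [19] showed that the dual energy norm of the residual is uniformly equivalent to the energy error plus the dual norm of its streamline derivative. Sangalli [15] developed a related theory. We use Verfürth's norm and identify its trace norm.

**Flat boundaries and characteristic points.** The half-plane symbols in Lemma 4.3 are familiar from domain decomposition [13], and $H^{1/4}$ is the time regularity of lateral traces for the heat equation [11]. The $\varepsilon^{1/3}\times\varepsilon^{2/3}$ region at a tangency point is classical in matched asymptotics [5]. Expansions on a disk for smooth compatible data are given in [9]. Traces at grazing points of kinetic equations are studied in [14].

**Douglas formulas.** Energies of harmonic extensions can be written as double integrals with an implicit kernel [3]. For constant coefficients in balls and certain convex domains, the heat kernel bounds of Małecki and Serafin [12, 16] offer a route to estimating such a kernel. They do not cover variable flows or nonconvex boundaries, and we do not use them.

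**The open question.** We know of no earlier two-sided, $\varepsilon$-uniform description of the error caused by arbitrary Dirichlet data in the presence of tangency points. Our tools are the weighted energy method (see, for example, [8]) and the standard proof of the parabolic Poincaré inequality by weighted means.

### 1.3 Contributions

1. **A uniform trace theorem.** We construct an explicit norm $N$ that is equivalent to the energy of $Pr$ (Theorem 4.8). The domain may be nonconvex, and the flow may have interior stagnation points and closed streamlines. It follows that, in Verfürth's norm,
$$\|u-v\|_V\asymp\|f-\mathcal Lv\|_*+N(g-v)$$
for every $v\in H^1(\Omega)$, uniformly in $\varepsilon$.

2. **The exact $H^1$ error.** On flow-convex domains, including the disk of [18], an explicit norm $M$ satisfies $\|Pr\|_{H^1}\asymp M(r)$ (Theorem 4.9). Both norms have collocation versions with explicit remainders (Corollary 4.10).

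3. **Sharp limits for Gagliardo-type penalties.** We determine the best condition number attainable with arbitrary pointwise weights and a kernel that decreases along the boundary (Proposition 5.1). In the presence of a convex tangency, no such penalty is uniformly consistent.

### 1.4 Outline

Section 2 fixes the problem and the local coordinates, and Section 3 defines the penalties. Section 4 proves the equivalences. Section 5 compares the penalties, and Section 6 lists the cases left open.

## 2. Problem Formulation

### 2.1 The equation and the tangency points

Let $\Omega=\{\varphi<0\}$ be bounded, with $\varphi\in C^3$ and $\nabla\varphi\ne0$ on the simple closed curve $\Gamma$. Write $n$ for the outer normal. Let $b$ be $C^3$ near $\overline\Omega$, let $c\in L^\infty(\Omega)$, and assume $c-\frac12\nabla\cdot b\ge\kappa_0>0$.

A point $p\in\Gamma$ is a *tangency point* if $b\cdot n(p)=0$. We assume throughout that
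$$(b\cdot\nabla)^2\varphi(p)\neq0\quad\text{at every tangency point}. \tag{A}$$
Then $b(p)\ne0$ and $p$ is a simple zero of $b\cdot n$, so there are finitely many tangency points. We call $p$ *convex* if the quantity in (A) is positive, and *concave* otherwise. For constant $b\neq0$, condition (A) says that the curvature is nonzero at the tangency points. By Sard's theorem this holds for almost every direction of $b$.

Constants in $\lesssim$ and $\asymp$ may depend on $\Omega,b,c$ and on fixed coordinates and cutoffs, but never on $\varepsilon$. We assume $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1$ depends on the same data.

### 2.2 Norms

Norms without a subscript are $L^2$ norms. Set
$$\|v\|_E^2=\varepsilon\|\nabla v\|^2+\|v\|^2,\qquad \|F\|_*=\sup_{0\ne w\in H^1_0}\frac{\langle F,w\rangle}{\|w\|_E},$$
$$\|v\|_V^2=\|v\|_E^2+\|b\cdot\nabla v\|_*^2,\qquad \|v\|_W^2=\varepsilon\|v\|_{H^1}^2+\|b\cdot\nabla v\|_*^2 .$$
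Thus $\|v\|_V^2\asymp\|v\|_W^2+\|v\|^2$. For $r\in H^{1/2}(\Gamma)$ let
$$\|r\|_{\rm tr}=\inf\{\|v\|_V:\ v\in H^1(\Omega),\ v|_\Gamma=r\}.$$
We use the same notation on other domains and for other vector fields.

### 2.3 Local coordinates

**Lemma 2.1.** *Near each $p\in\Gamma$ there are $C^2$ coordinates $(x,y)$ centred at $p$ in which, up to a positive $C^1$ factor in $b$, the pair $(\Omega,b)$ is*

- *$(\{y>0\},\pm\partial_y)$ if $p$ is not a tangency point;*
- *$(\{y>-x^2\},\partial_x)$ if $p$ is concave;*
- *$(\{y>x^2\},\partial_x)$ if $p$ is convex.*

*Proof.* In the first case, use the flow of $b$ starting from $\Gamma$. Otherwise take $C^3$ flow-box coordinates $(t,y)$ with $b=\partial_t$. After changing the sign of $y$ if necessary, $\Omega$ is locally $\{y>\phi(t)\}$. Here $\phi(0)=\phi'(0)=0$, and $\phi''(0)$ has the sign of the quantity in (A). The function $x=t\,|\phi(t)/t^2|^{1/2}$ is $C^2$, with $x'(0)>0$ and $\phi=\pm x^2$. ∎

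At a convex point $p$, write $\psi_p$ for the coordinate $y$, which is constant on streamlines. For constant $b$ one may take the distance from the tangent line at $p$. Fix $Y_p>0$ so small that the caps $\{x^2\le y\le2Y_p\}$ lie in their charts and are disjoint. Let $\Gamma_p$ be the boundary arc $\{\psi_p<Y_p\}$ in the chart at $p$.

## 3. The Boundary Penalty Hierarchy

### 3.1 The energy penalties

**Definition 3.1.** For $r\in H^{1/2}(\Gamma)$ let
$$S(r)^2=\iint_{\Gamma\times\Gamma}\left(\frac{\varepsilon}{|z-z'|^2}+\frac{\varepsilon^{1/2}\,\mathbf 1_{\{|z-z'|<\varepsilon^{1/3}\}}}{|z-z'|^{3/2}}\right)\big(r(z)-r(z')\big)^2\,dz\,dz' .$$
For each convex point $p$ and $j\geq1$ let
$$B_j^p=\big\{z\in\Gamma_p:\ |\varepsilon^{-1/2}\psi_p(z)^{3/4}-j|<1\big\},$$
and set
$$K_p(r)^2=\sum_{j\ge1}\,j\iint_{B^p_j\times B^p_j}\big(r(z)-r(z')\big)^2\,dz\,dz' .$$
Put $\mu=|b\cdot n|^2+\varepsilon^{1/2}$ on the arcs $\Gamma_p$, and $\mu=|b\cdot n|+\varepsilon^{1/3}$ elsewhere. Define
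$$T(r)^2=\int_\Gamma\big(|b\cdot n|+\varepsilon^{1/3}\big)r^2+S(r)^2,$$
$$N(r)^2=\int_\Gamma\mu r^2+S(r)^2+\sum_{p\ \rm convex}K_p(r)^2 .$$

**Remark 3.2 (Stream tubes).** The set $B_j^p$ is where a tube of streamlines meets $\Gamma$. If the tube has length $\tau$, its width is of order $(\varepsilon\tau)^{1/2}$, the distance over which diffusion acts during one passage. For $j\ge2$ the set $B_j^p$ consists of an inflow arc and an outflow arc. Thus $K_p$ compares values at the two ends of the tube. The penalty $T$ makes no such comparison.

### 3.2 The $H^1$ penalty

**Definition 3.3.** The problem is *flow-convex* if the following two conditions hold.

- There are $C^3$ coordinates $(t,\psi)$ near $\overline\Omega$ in which $b=\partial_t$ and $\Omega$ is convex with positive boundary curvature.
- There is $\Lambda\in C^2(\overline\Omega)$ with $b\cdot\nabla\Lambda=c$.

Let $\psi$ range over $(0,d)$ in $\Omega$. There are then two tangency points, both convex. Define $K_1,K_2$ as above, using $\psi_1=\psi$, $\psi_2=d-\psi$ and the larger arcs $\Gamma_i=\Gamma\cap\{\psi_i<3d/4\}$. Set
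$$M(r)^2=\|r\|^2+\varepsilon^{-1}\Big[S(e^\Lambda r)^2+K_1(e^\Lambda r)^2+K_2(e^\Lambda r)^2\Big].$$

The disk of [18], with $b$ a constant unit vector and $c=1$, is flow-convex with $\Lambda(z)=b\cdot z$.

## 4. Error Analysis

We first reduce the problem to the three models of Lemma 2.1. Sections 4.2–4.4 compute the trace norm in each model, and Section 4.5 assembles the results.

### 4.1 Continuous stability and localisation

The first lemma is the argument of [19], with a nonzero trace allowed.

**Lemma 4.1.** *If $v\in H^1(\Omega)$ has trace $r$, then $\|v\|_V\asymp\|\mathcal Lv\|_*+\|Pr\|_E$. In particular, $\|r\|_{\rm tr}\asymp\|Pr\|_E$. The same holds in a half-plane with constant $b$ and $c=1$.*

*Proof.* The terms $\varepsilon\Delta v$ and $cv$ have dual norm $\lesssim\|v\|_E$. Hence $\|v\|_V\asymp\|v\|_E+\|\mathcal Lv\|_*$. Coercivity on $H^1_0$ gives
$$\|v-Pr\|_E\lesssim\|\mathcal Lv\|_* . \tag{4.1}$$
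The first claim follows from the triangle inequality. For the second, minimise over $v$. ∎

**Lemma 4.2.** *(a) Multiplication by a fixed bounded Lipschitz function $\chi$ is bounded in $V$. It is bounded in $W$ if $b\cdot\nabla\chi=0$.*

*(b) Let $v$ be supported in a fixed compact subset of a chart. A $C^2$ change of coordinates, or multiplication of $b$ by a positive Lipschitz function, changes $\|v\|_V$ and $\|v\|_W$ by bounded factors.*

*Proof.* Since $\varepsilon\le1$, Lipschitz multipliers and bi-Lipschitz changes of variables are bounded in $\|\cdot\|_E$. They also preserve $H^1_0$. By duality, Lipschitz multipliers are bounded in $\|\cdot\|_*$. Now (a) follows from $b\cdot\nabla(\chi v)=\chi\,b\cdot\nabla v+v\,b\cdot\nabla\chi$.

For (b), change variables in $\int(b\cdot\nabla v)w$. Absorb into $w$ the Jacobian, the factor in $b$, and a cutoff equal to one on the support of $v$. All three are Lipschitz. ∎

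Until the end of Section 4.4 we work in the model domains, with the boundary parametrised by $x\in\mathbb R$. Boundary functions are supported in a fixed interval. By Lemma 4.2(a), their extensions may be taken to have support in a fixed bounded set. Constants may depend on these sets.

In the models, $S$ is taken over $\mathbb R\times\mathbb R$. Plancherel's theorem gives
$$S(r)^2\asymp\int\Big(\varepsilon|\xi|+\min\{\varepsilon\xi^2,(\varepsilon|\xi|)^{1/2}\}\Big)|\hat r(\xi)|^2\,d\xi . \tag{4.2}$$
This remains true if the truncation radius $\varepsilon^{1/3}$ is multiplied by a constant. Near a tangency point $|b\cdot n|\asymp|x|$, so in the tangency models we put
$$\beta(x)=(x^2+\varepsilon^{2/3})^{1/2},\qquad T(r)^2=\int\beta r^2\,dx+S(r)^2 .$$

### 4.2 Flat boundaries and the boundary collar

**Lemma 4.3.** *In $\{y>0\}$,*
$$\|r\|_{\rm tr}^2\asymp\|r\|^2+S(r)^2\quad\text{if }b=\pm\partial_y,$$
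$$\|r\|_{\rm tr}^2\asymp\int\big(\varepsilon^{1/2}+(\varepsilon|\xi|)^{1/2}+\varepsilon|\xi|\big)|\hat r|^2\,d\xi\quad\text{if }b=\partial_x .$$

*Proof.* Apply Lemma 4.1 with $c=1$. We have $\widehat{Pr}=\hat r\,e^{-\lambda y}$ with $\operatorname{Re}\lambda>0$, so
$$\|Pr\|_E^2=\int\frac{\varepsilon|\lambda|^2+\varepsilon\xi^2+1}{2\operatorname{Re}\lambda}\,|\hat r|^2\,d\xi .$$

For $b=\partial_y$ we have $\varepsilon\lambda^2+\lambda=1+\varepsilon\xi^2$. The quotient equals $\frac12(1+4\varepsilon+4\varepsilon^2\xi^2)^{1/2}\asymp1+\varepsilon|\xi|$, and (4.2) gives the claim. The norm $V$ does not depend on the sign of $b$.

For $b=\partial_x$ we have $\varepsilon\lambda^2=1+\varepsilon\xi^2+i\xi$. Then $|\arg\lambda|\le\pi/4$, and the quotient is comparable to $\varepsilon|\lambda|$. ∎

In the model $\{y>\pm x^2\}$, put $\rho=y\mp x^2$ and define
$$\delta(x)=\varepsilon/\beta(x),\qquad \mathcal C=\{\delta/4<\rho<\delta/2\}.$$
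Let $v$ have trace $r$. For $\rho<\delta$ we have $|v(x,\rho)-r(x)|^2\le\delta\int_0^\delta|\partial_\rho v|^2d\rho$. Integration gives
$$\int_{\{\rho<\delta\}}\frac{\beta^2}{\varepsilon}v^2\lesssim\int\beta r^2+\varepsilon\|\nabla v\|^2, \tag{4.3}$$
$$\int\beta r^2\lesssim\int_{\mathcal C}\frac{\beta^2}{\varepsilon}v^2+\varepsilon\|\nabla v\|^2 . \tag{4.4}$$

The next proposition shows that, once $\int\beta r^2$ is controlled, the curvature of the boundary no longer matters.

**Proposition 4.4.** *In both tangency models, $\|r\|_{\rm tr}^2+\int\beta r^2\asymp T(r)^2$.*

*Proof.* **Setup.** In the coordinates $(x,\rho)$ the domain is a half-plane and the field is $b_\alpha=\partial_x+\alpha x\partial_\rho$ with $\alpha=\mp2$. Write $\|\cdot\|_{V,\alpha}$ and $\|\cdot\|_{{\rm tr},\alpha}$ for the associated norms. We claim that for $\alpha,\alpha'\in\{0,\pm2\}$,
$$\|r\|^2_{{\rm tr},\alpha'}\lesssim\|r\|^2_{{\rm tr},\alpha}+\int\beta r^2 . \tag{4.5}$$

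**The cutoff.** Let $v$ extend $r$, and put $\zeta=(1-\rho/\delta)_+$. On $\{\rho<\delta\}$ we have $|\partial_\rho\zeta|=\beta/\varepsilon$ and $|\partial_x\zeta|\le1/\beta$. Since $\beta^2\ge\varepsilon$ and $\beta^3\ge\varepsilon$,
$$|\nabla\zeta|\le2\beta/\varepsilon\le2/\rho,\qquad |b_{\alpha'}\cdot\nabla\zeta|\le3\beta^2/\varepsilon .$$
Hardy's inequality $\|w/\rho\|\le2\|\partial_\rho w\|$ on $H^1_0$ has two consequences. Multiplication by $\zeta$ is uniformly bounded on $(H^1_0,\|\cdot\|_E)$, and hence in $\|\cdot\|_*$. Also, $\|F\|_*\le2\varepsilon^{-1/2}\|\rho F\|$.

Now write
$$b_{\alpha'}\cdot\nabla(\zeta v)=\zeta\,b_\alpha\cdot\nabla v+(\alpha'-\alpha)x\zeta\,\partial_\rho v+v\,b_{\alpha'}\cdot\nabla\zeta .$$
Use the first consequence for the first term and the second for the other two. Since $\rho|x|\le\rho\beta\le\varepsilon$ on the support of $\zeta$, we obtain
$$\|\zeta v\|_{V,\alpha'}^2\lesssim\|v\|_{V,\alpha}^2+\int_{\{\rho<\delta\}}\frac{\beta^2}{\varepsilon}v^2 .$$
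The function $\zeta v$ has trace $r$, so (4.3) proves (4.5).

**Assembly.** By (4.5) it suffices to treat $\alpha=0$. In that case the claim follows from Lemma 4.3 and (4.2), because $\varepsilon^{1/2}\le\beta$, and $(\varepsilon|\xi|)^{1/2}\le\varepsilon^{1/3}\le\beta$ for $|\xi|\le\varepsilon^{-1/3}$. ∎

### 4.3 Concave tangency points

We return to the coordinates $(x,y)$, in which $b=\partial_x$. Let $\theta$ be locally Lipschitz, with $|\theta|\le1$ and $\theta=0$ on the boundary. For $w\in H^1$ of bounded support, $\theta w$ belongs to $H^1_0$. Therefore
$$\Big|\int w^2\partial_x\theta\Big|=2\Big|\int\theta w\,\partial_xw\Big|\lesssim\|w\|_V\big(\|w\|_V+\varepsilon^{1/2}\|w\nabla\theta\|\big). \tag{4.6}$$

**Proposition 4.5.** *In $\{y>-x^2\}$ we have $\|r\|_{\rm tr}\asymp T(r)$.*

*Proof.* By Proposition 4.4, it suffices to show that $\int\beta r^2\lesssim\|v\|_V^2$ for every extension $v$. With $\rho=y+x^2$, take
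$$\theta=\max\{-1,\min\{1,x\rho/\varepsilon\}\},\qquad \nu:=\partial_x\theta=\frac{\rho+2x^2}{\varepsilon}\,\mathbf 1_{\{|x|\rho<\varepsilon\}} .$$
On the same set $\partial_y\theta=x/\varepsilon$, so $\varepsilon|\nabla\theta|^2\lesssim\nu$ on the support of $v$. For $X=\int\nu v^2$, inequality (4.6) gives
$$X\lesssim\|v\|_V\big(\|v\|_V+X^{1/2}\big),$$
and hence $X\lesssim\|v\|_V^2$.

On $\mathcal C$ we have $|x|\rho<\varepsilon$ and $\rho+2x^2\gtrsim\beta^2$. The last bound is clear for $|x|\ge\varepsilon^{1/3}$. For smaller $|x|$ it holds because $\rho>\delta/4\gtrsim\varepsilon^{2/3}$. Thus $\nu\gtrsim\beta^2/\varepsilon$ on $\mathcal C$, and (4.4) completes the proof. ∎

### 4.4 Convex tangency points

Let $D=\{y>x^2\}$. Here $\int\beta r^2$ is not controlled by the trace norm, because functions of $y$ alone have no streamline derivative. We show that these functions are the only obstruction.

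Put $x_j=\varepsilon^{1/3}j^{2/3}$ and $y_j=x_j^2$ for $j\ge0$. For $j\ge1$ put $\ell_j=x_j/j$ and $h_j=x_j\ell_j$. Then
$$|x_{j\pm1}-x_j|\asymp\ell_j,\qquad |y_{j\pm1}-y_j|\asymp h_j,\qquad h_j^2=\varepsilon x_j,\qquad x_j\ell_j^2=\varepsilon . \tag{4.7}$$
The sets of Definition 3.1 become $B_j=\{x_{j-1}<|x|<x_{j+1}\}$. They have bounded overlap, $|B_j|\asymp\ell_j$, and $\beta\asymp x_j$ on $B_j$. Let $K$ be the corresponding sum over all $j\ge1$, and let $\bar r_j$ be the mean of $r$ on $B_j$. Then
$$K(r)^2\asymp\sum_jx_j\int_{B_j}(r-\bar r_j)^2\lesssim\int\beta r^2 . \tag{4.8}$$

Let $\phi_j(y)$, $j\ge1$, be the piecewise linear hat functions at the nodes $y_j$, with $\phi_1=1$ on $[0,y_1]$. For a sequence $a=(a_j)$ set
$$G_a(y)=\sum_ja_j\phi_j(y),\qquad r_a(x)=G_a(x^2),\qquad J(a)=\sum_jh_j(a_{j+1}-a_j)^2 .$$
Fix $Y>0$ and suppose that $G_a=0$ for $y\ge Y$. By (4.7), each of $\varepsilon\|\partial_yG_a\|_{L^2(D)}^2$, $\varepsilon\|r_a'\|^2$ and $K(r_a)^2$ is $\lesssim J(a)$. Also $S(r_a)^2\lesssim\varepsilon\|r_a\|_{H^1}^2$ by (4.2). Poincaré's inequality and a change of variables now give
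$$\|G_a\|_W^2+S(r_a)^2+K(r_a)^2\lesssim J(a),\qquad \|G_a\|_{L^2(D)}^2=2\int x^2r_a^2\,dx . \tag{4.9}$$
Finally, put $\omega(y)=(y+\varepsilon^{2/3})^{1/2}$. Then $\omega\asymp x_j$ on the support of $\phi_j$.

**Lemma 4.6 (Poincaré inequality on stream tubes).** *Let $v\in H^1(D)$ vanish for $y\ge Y$. There is a sequence $a$ with $G_a=0$ for $y\ge Y$ and*
$$J(a)+\int_D\frac{(v-G_a)^2}{\omega}\lesssim\|v\|_W^2 .$$

*Proof.* **Setup.** By the Riesz theorem, $\partial_xv=q-\varepsilon\Delta q$ for some $q\in H^1_0(D)$ with $\|q\|_E=\|\partial_xv\|_*$. The function
$$e=\varepsilon|\nabla v|^2+\varepsilon|\nabla q|^2+q^2$$
satisfies $\int_De\le\|v\|_W^2$. Define
$$Q_j=(-x_{j+1},x_{j+1})\times(y_{j+1},y_{j+2})\subset D,$$
$$R_j=D\cap\{|x|<x_{j+1},\ y_{j-1}<y<y_{j+2}\}.$$
Choose a smooth $\eta_j\ge0$ supported in $(y_{j+1},y_{j+2})$, with $\int\eta_j=1$, $\eta_j\lesssim h_j^{-1}$ and $|\eta_j'|\lesssim h_j^{-2}$. Let $v_j(x)=\int v\eta_j\,dy$, and let $a_j$ be the mean of $v_j$ over $|x|<x_{j+1}$.

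We have $a_j=0$ when $y_{j+1}\ge Y$, so $G_a=0$ for $y\ge Y$. Only indices with $y_{j-1}<Y$ need consideration, and for these $\varepsilon\le x_j\lesssim1$.

**Along the flow.** The equation for $q$ gives, in the sense of distributions,
$$\frac{d}{dx}\Big(v_j+\varepsilon\int\eta_j\,\partial_xq\,dy\Big)=\int\big(\eta_jq+\varepsilon\eta_j'\,\partial_yq\big)\,dy .$$
By the Cauchy–Schwarz inequality in $y$ and Poincaré's inequality in $x$,
$$\int(v_j-a_j)^2dx\lesssim\Big(\frac{\varepsilon}{h_j}+\frac{x_j^2}{h_j}+\frac{\varepsilon x_j^2}{h_j^3}\Big)\int_{Q_j}e\lesssim\frac{x_j}{h_j}\int_{Q_j}e .$$

**Across the flow.** Each vertical section of $R_j$ is an interval of length $\lesssim h_j$ that contains the support of $\eta_j$. Hence
$$\int_{R_j}(v-v_j)^2\lesssim h_j^2\int_{R_j}|\partial_yv|^2\le x_j\int_{R_j}e .$$
Together the two estimates give
$$\frac1{x_j}\int_{R_j}(v-a_j)^2\lesssim\int_{R_j}e . \tag{4.10}$$

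**Assembly.** Since $Q_j\subset R_j\cap R_{j+1}$ and $|Q_j|\asymp x_jh_j$, inequality (4.10) implies
$$h_j(a_{j+1}-a_j)^2\lesssim\int_{R_j\cup R_{j+1}}e .$$
Moreover $v-G_a=\sum_j\phi_j(v-a_j)$, and $\phi_j$ vanishes in $D\setminus R_j$. The sets $R_j$ have bounded overlap, so summing over $j$ proves the lemma. ∎

**Proposition 4.7.** *Fix $R$ with $R^2<Y$, and let $r$ be supported in $[-R,R]$. Then*
$$\inf\big\{\|v\|_W^2:\ v|_{\partial D}=r,\ v=0\text{ for }y\ge Y\big\}\asymp S(r)^2+K(r)^2,$$
$$\|r\|_{\rm tr}^2\asymp\int(x^2+\varepsilon^{1/2})r^2+S(r)^2+K(r)^2 .$$

*Proof.* **Step 1: Removing a function of $y$.** Let $v$ extend $r$ and vanish for $y\ge Y$, and put $A=\|v\|_W$. Take $a$ from Lemma 4.6 and set $w=v-G_a$. That lemma and (4.9) give
$$\|w\|_V^2+\int_D w^2/\omega\lesssim A^2 .$$

**Step 2: The flux of the remainder.** With $\rho=y-x^2$, take
$$\theta=x\min\{1/\omega,\rho/\varepsilon\},\qquad \nu=\frac{2x^2}{\varepsilon}\,\mathbf 1_{\{\rho\omega<\varepsilon\}} .$$
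Then $|\theta|\le1$, and $\theta$ vanishes on $\partial D$. Its gradient is
$$\nabla\theta=\Big(\frac{\rho-2x^2}{\varepsilon},\frac{x}{\varepsilon}\Big)\ \text{ where }\rho\omega<\varepsilon,\qquad \nabla\theta=\Big(\frac1\omega,-\frac{x}{2\omega^3}\Big)\ \text{ elsewhere}.$$
Using $|x|\le\omega$ and $\omega^3\ge\varepsilon$, we find on the support of $w$ that
$$|\partial_x\theta+\nu|\le1/\omega,\qquad \varepsilon|\nabla\theta|^2\lesssim\nu+1/\omega .$$
For $X=\int\nu w^2$, inequality (4.6) gives $X\lesssim A^2+AX^{1/2}$. Hence $X\lesssim A^2$.

On $\mathcal C$ we have $\omega^2=\beta^2+\rho\le2\beta^2$, and so $\rho\omega<\varepsilon$. Treating $|x|\ge\varepsilon^{1/3}$ and $|x|<\varepsilon^{1/3}$ separately, we obtain $\beta^2/\varepsilon\lesssim\nu+1/\omega$ on $\mathcal C$. Now (4.4) gives $\int\beta(r-r_a)^2\lesssim A^2$, and Proposition 4.4 gives
$$T(r-r_a)\lesssim A . \tag{4.11}$$

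**Step 3: The lower bounds.** By (4.8), (4.9) and (4.11), we have $S(r)+K(r)\lesssim A$. Also
$$\int x^2r^2\lesssim\int\beta(r-r_a)^2+\|G_a\|^2\lesssim A^2+\|v\|^2\lesssim\|v\|_V^2 .$$
Finally, $\varepsilon^{1/2}\|r\|^2\le2\varepsilon^{1/2}\|v\|\,\|\partial_yv\|\le\|v\|_E^2$. This proves both lower bounds. For $\|r\|_{\rm tr}$, the restriction on the support of $v$ is harmless by Lemma 4.2(a).

**Step 4: The extension.** Given $r$, now choose $a_j=\bar r_j$. For small $\varepsilon$, the function $G_a$ vanishes for $y\ge(R^2+Y)/2$. We have $r-r_a=\sum_j\phi_j(x^2)(r-a_j)$ and $|B_j\cap B_{j+1}|\asymp\ell_j$. Hence (4.8) gives
$$\int\beta(r-r_a)^2+J(a)\lesssim K(r)^2 .$$
Together with (4.9), this shows that $T(r-r_a)\lesssim S(r)+K(r)$.

By Proposition 4.4 and a cutoff in $y$, the function $r-r_a$ has an extension $w$ that vanishes for $y\ge Y$ and satisfies $\|w\|_V\lesssim S(r)+K(r)$. Then $v=G_a+w$ extends $r$, and (4.9) gives
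$$\|v\|_W\lesssim S(r)+K(r),\qquad \|v\|^2\lesssim\int x^2r^2+S(r)^2+K(r)^2 .$$
These are the two upper bounds. ∎

### 4.5 Main results

We need two rules for cutoffs on $\Gamma$. For a fixed Lipschitz function $\chi$,
$$S(\chi r)^2\lesssim S(r)^2+\varepsilon\|r\|^2,\qquad K_p(\chi r)^2\lesssim K_p(r)^2+\varepsilon\|r\|^2, \tag{4.12}$$
where in the second rule $\chi$ is a Lipschitz function of $\psi_p$. The first holds because the kernel of $S$ has second moment $O(\varepsilon)$. The second holds because $\chi$ varies by $O(h_j)=O(\varepsilon^{1/2})$ on $B_j^p$, while $j|B_j^p|\lesssim1$.

For functions supported in a fixed compact part of a chart, $S^2+\varepsilon\|\cdot\|^2$ is comparable to its model version. Indeed, the chart is bi-Lipschitz, and by (4.2) a constant factor in the truncation radius does not matter. Pairs with one point outside the chart contribute $O(\varepsilon\|\cdot\|^2)$.

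**Theorem 4.8 (The energy error).** *Under the assumptions of Section 2.1,*
$$\|Pr\|_E\asymp N(r)\qquad\text{for all }r\in H^{1/2}(\Gamma).$$
*Consequently, if $u$ solves (1.1), then every $v\in H^1(\Omega)$ satisfies*
$$\|u-v\|_V\asymp\|f-\mathcal Lv\|_*+N(g-v).$$
*All constants are independent of $\varepsilon$.*

*Proof.* By Lemma 4.1 it suffices to prove $\|r\|_{\rm tr}\asymp N(r)$.

**Step 1: Localisation.** Choose a finite Lipschitz partition of unity $\{\chi_i\}$ on $\Gamma$, subordinate to the charts of Lemma 2.1. Arrange that each support contains no tangency point other than the centre of its chart. At a convex point $p$, take $\chi_i$ to be a function of $\psi_p$ supported in $\{\psi_p\le Y_p/2\}$.

By Lemma 4.2, $\|r\|_{\rm tr}\asymp\sum_i\|\chi_ir\|_{\rm tr}$, and each term can be computed in its model. On the support of $\chi_i$, the weight $\mu$ is comparable to $1$, $\beta$ or $x^2+\varepsilon^{1/2}$, according to the type of chart. Since $\varepsilon\le\mu$, Lemma 4.3 and Propositions 4.5 and 4.7 give
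$$\|\chi_ir\|_{\rm tr}^2\asymp\int_\Gamma\mu(\chi_ir)^2+S(\chi_ir)^2+K_p(\chi_ir)^2, \tag{4.13}$$
where the last term occurs only in a convex chart.

**Step 2: The upper bound.** Sum (4.13) over $i$ and use (4.12). This gives $\|r\|_{\rm tr}\lesssim N(r)$.

**Step 3: The lower bound.** By (4.13) and the triangle inequality, $\int\mu r^2+S(r)^2\lesssim\|r\|_{\rm tr}^2$. For a convex point $p$, take a cutoff $\chi'$ equal to one on $\Gamma_p$ and supported in $\{\psi_p<2Y_p\}$. Proposition 4.7 and Lemma 4.2 give
$$K_p(r)\lesssim K(\chi'r)\lesssim\|\chi'r\|_{\rm tr}\lesssim\|r\|_{\rm tr}. \qquad ∎$$

**Theorem 4.9 (The $H^1$ error).** *If the problem is also flow-convex, then, uniformly in $\varepsilon$,*
$$\|Pr\|_{H^1(\Omega)}\asymp M(r)\qquad\text{for all }r\in H^{1/2}(\Gamma).$$

*Proof.* **Step 1: Removing the reaction.** For $v\in H^1(\Omega)$ we have $e^\Lambda\mathcal L(e^{-\Lambda}v)=b\cdot\nabla v+\mathcal Ev$, where
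$$\mathcal Ev=-\varepsilon\Delta v+2\varepsilon\nabla\Lambda\cdot\nabla v+\varepsilon(\Delta\Lambda-|\nabla\Lambda|^2)v,\qquad \|\mathcal Ev\|_*\lesssim\varepsilon^{1/2}\|v\|_{H^1}.$$
Put $\tilde r=e^\Lambda r$. The extension $v=e^\Lambda Pr$ of $\tilde r$ therefore satisfies $\|v\|_W\lesssim\varepsilon^{1/2}\|Pr\|_{H^1}$. Conversely, for any extension $v$ of $\tilde r$, inequality (4.1) gives $\|e^{-\Lambda}v-Pr\|_E\lesssim\|v\|_W$. Hence
$$\varepsilon^{1/2}\|Pr\|_{H^1}\asymp\inf\{\|v\|_W:\ v|_\Gamma=\tilde r\}. \tag{4.14}$$

**Step 2: Two large charts.** We map $\Omega\cap\{\psi_i<7d/8\}$ onto $\{x^2<y<7d/8\}$, with $y=\psi_i$. Near the tangency point, let $x$ be the coordinate of Lemma 2.1. Away from it, let $x$ be affine and increasing in $t$ on each streamline, with end values $\pm\psi_i^{1/2}$.

Join the two choices by a smooth partition of unity in $\psi$. Both have positive $t$-derivative and the same end values. The result is therefore a $C^2$ diffeomorphism of the closures, under which $b$ becomes a positive multiple of $\partial_x$.

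**Step 3: Assembly.** Choose Lipschitz functions of $\psi$ with $\chi_1+\chi_2=1$ and with $\chi_i$ supported in $\{\psi_i\le2d/3\}$. Choose also functions $\chi_i'$ of $\psi$, equal to one on $\{\psi_i\le3d/4\}$ and supported in $\{\psi_i\le4d/5\}$. All four are bounded multipliers in $W$. We use the first part of Proposition 4.7 with $Y=5d/6$.

Extend each $\chi_i\tilde r$ by that proposition and add the two extensions. By (4.12), the infimum in (4.14) is $\lesssim\varepsilon^{1/2}M(r)$.

Conversely, let $v$ be any extension of $\tilde r$. The trace theorem gives $\varepsilon^{1/2}\|r\|\lesssim\|v\|_W$. Applying the proposition to $\chi_iv$ and $\chi_i'v$ gives $S(\chi_i\tilde r)+K_i(\tilde r)\lesssim\|v\|_W$. Summing over $i$, we obtain $\varepsilon^{1/2}M(r)\lesssim\|v\|_W$. ∎

### 4.6 The collocation loss

Take an even number $m$ of boundary points, equispaced in arc length. Let $I_m$ be trigonometric interpolation at these points, and set
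$$N^*(r)=N(I_mr),\qquad M^*(r)=M(I_mr).$$
Their squares are quadratic forms in the $m$ sampled residuals, with matrices that can be assembled before training. We use the standard estimate [10, Theorem 11.8]
$$\|r-I_mr\|_{H^\sigma}\le C_s\,m^{\sigma-s}\|r\|_{H^s},\qquad 0\le\sigma\le s,\quad s>\tfrac12,$$
for periodic Sobolev spaces in arc length.

**Corollary 4.10.** *Let $v\in H^1(\Omega)$ and $r=g-v|_\Gamma\in H^s(\Gamma)$ with $s>\frac12$. Put $\mathcal R=(1+\varepsilon m)^{1/2}m^{-s}\|r\|_{H^s}$. Then, uniformly in $\varepsilon$ and $m$,*
$$\|u-v\|_V+\mathcal R\asymp\|f-\mathcal Lv\|_*+N^*(r)+\mathcal R .$$
*In the flow-convex case,*
$$\|u-v\|_{H^1}\lesssim M^*(r)+\varepsilon^{-1/2}\big(\|f-\mathcal Lv\|_*+\mathcal R\big).$$

*Proof.* Split the second kernel in $S$ at $|z-z'|=\varepsilon$. At smaller distances it is bounded by the first kernel, and at larger distances it has bounded integral. Together with (4.8), this gives
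$$N(r)^2\lesssim\|r\|^2+\varepsilon\|r\|_{H^{1/2}}^2 . \tag{4.15}$$
Hence $N(r-I_mr)\lesssim\mathcal R$. Theorems 4.8 and 4.9 give $M\lesssim\varepsilon^{-1/2}N$. Both claims now follow from those theorems, (4.1) and the triangle inequality. ∎

Since $\|F\|_*\le\|F\|_{L^2}$, the upper bounds also hold with the $L^2$ norm of the interior residual.

## 5. Comparison of the Penalties

Let $\operatorname{Err}(r)$ denote either $\|Pr\|_E^2$ or $\|Pr\|_{H^1}^2$. The *condition number* of a quadratic penalty $\mathcal Q$ is
$$\operatorname{cond}\mathcal Q=\frac{\sup_{r\neq0}\mathcal Q(r)/\operatorname{Err}(r)}{\inf_{r\neq0}\mathcal Q(r)/\operatorname{Err}(r)} .$$
It is infinite if the quotient $\mathcal Q/\operatorname{Err}$ is not bounded above and away from zero. Multiplying the penalty by a scalar weight does not change it.

We say that $\mathcal Q$ is of *distance type* if
$$\mathcal Q(r)=\int_\Gamma k_0r^2+\iint_{\Gamma\times\Gamma}k(z,z')\big(r(z)-r(z')\big)^2,$$
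where $k_0\ge0$, the kernel $k\ge0$ is symmetric, and $k(z,z')\le k(z,z'')$ whenever $z''$ lies on the shorter arc from $z$ to $z'$. Both $k_0$ and $k$ may depend arbitrarily on $\varepsilon$ and on the coefficients. After chords are replaced by arc lengths, the squared $H^{1/2}$ norm and $T^2$ are of this type up to constants.

**Proposition 5.1.** *Suppose that there is a convex tangency point, as is always the case for constant $b\ne0$.*

1. *For the energy error, the $H^{1/2}$ penalty has condition number $\asymp\varepsilon^{-1}$.*
2. *For the energy error, every penalty of distance type has condition number $\gtrsim\varepsilon^{-1/4}$. The penalty $T^2$ attains this order.*
3. *For the $H^1$ error of a flow-convex problem, every penalty of distance type has condition number $\gtrsim\varepsilon^{-1}$. The $H^{1/2}$ penalty attains this order.*

*Proof.* **Step 1: Part 1.** We have $\varepsilon\|r\|_{H^{1/2}}^2\lesssim N(r)^2\lesssim\|r\|_{H^{1/2}}^2$. The right inequality is sharp for $r=1$. By (4.15), the left is sharp for an oscillation of frequency comparable to $\varepsilon^{-1}$.

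**Step 2: Attainment.** By (4.8) we have $N\lesssim T$. Also $T^2\lesssim\varepsilon^{-1/4}N^2$, because
$$|b\cdot n|+\varepsilon^{1/3}\lesssim\varepsilon^{-1/4}\big(|b\cdot n|^2+\varepsilon^{1/2}\big).$$
For part 3, the trace theorem and Theorem 4.8 give
$$\|r\|_{H^{1/2}}^2\lesssim\|Pr\|_{H^1}^2\lesssim\varepsilon^{-1}\|r\|_{H^{1/2}}^2 .$$

**Step 3: A sign that distance-type penalties cannot detect.** In a convex chart, let $I_1=(\sigma,2\sigma)$, $I_2=-I_1$ and $I_0=(-\sigma,\sigma)$, with $\sigma$ small. Let $r_i$ be supported in $I_i$ for $i=1,2$. Then
$$\mathcal Q(r_1-r_2)-\mathcal Q(r_1+r_2)=8\iint_{I_1\times I_2}k\,r_1(z)r_2(z')\le4\iint_{I_1\times I_2}k\,\big(r_1(z)^2+r_2(z')^2\big).$$
The three arcs have comparable lengths, and $I_0$ lies between the other two. By the monotonicity of $k$, the right side is
$$\lesssim\sum_{i=1,2}\iint_{I_i\times I_0}k\,r_i(z)^2\le\mathcal Q(r_1+r_2).$$
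Hence $\mathcal Q(r_1-r_2)\lesssim\mathcal Q(r_1+r_2)$, and so
$$\operatorname{cond}\mathcal Q\gtrsim\frac{\operatorname{Err}(r_1-r_2)}{\operatorname{Err}(r_1+r_2)} . \tag{5.1}$$

**Step 4: Test data.** Fix $0\ne\eta\in C_c^\infty(1,2)$ and put $r_\pm(x)=\eta(x/\sigma)\pm\eta(-x/\sigma)$. The function $r_+$ is the trace of $G(y)=\eta(y^{1/2}/\sigma)$, which satisfies
$$\|G\|_W^2\lesssim\varepsilon/\sigma,\qquad \|G\|^2\lesssim\sigma^3 .$$
The function $r_-$ has mean zero on every $B_j$, so (4.8) gives $K(r_-)^2\gtrsim\sigma^2$.

For $\sigma=\varepsilon^{1/4}$ we obtain $\|Pr_+\|_E^2\lesssim\varepsilon^{3/4}$ and $\|Pr_-\|_E^2\gtrsim\varepsilon^{1/2}$. By (5.1), this proves part 2.

For part 3, keep $\sigma$ fixed and use the data $e^{-\Lambda}r_\pm$. By (4.14) and Theorem 4.9, their squared $H^1$ errors are $\lesssim1$ and $\gtrsim\varepsilon^{-1}$, respectively. Apply (5.1) again. ∎

The orders of the condition numbers are summarised below.

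| Penalty | Energy error | $H^1$ error (flow-convex) |
|---|---|---|
| $H^{1/2}$, as in [18] | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Best of distance type | $\varepsilon^{-1/4}$ | $\varepsilon^{-1}$ |
| $N^2$ and $M^2$, respectively | $1$ | $1$ |

**Remark 5.2 (Flux plus diffusion is not enough).** The penalty $\int_\Gamma|b\cdot n|r^2+\varepsilon\|r\|_{H^{1/2}}^2$ is correct away from tangency points, but it is not a uniform upper bound for the energy error. At any tangency point take $r(x)=\eta(x/\varepsilon^{1/2})$. This penalty is then $O(\varepsilon)$. In contrast, (4.2) and Theorem 4.8 give $\|Pr\|_E^2\gtrsim S(r)^2\gtrsim\varepsilon^{3/4}$.

## 6. Concluding Remarks

In the convection-dominated regime, the boundary norm of a consistent loss must depend on the flow. Tangency points produce an $H^{1/4}$ term, and convex tangency points also require a comparison between the two ends of each short stream tube. With these terms the boundary penalty is uniformly equivalent to the error it causes. Without the comparison, Proposition 5.1 gives the exact order of the loss in conditioning.

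### Future work

The results concern the loss functional. We report no training experiments and make no claim about optimisation, and the interior dual norm is not discretised here. The proofs require a smooth boundary and condition (A), so they do not cover corners (including the rectangle of [18]), characteristic sides or higher-order tangencies. The $H^1$ formula is proved only for flow-convex problems. These cases remain open, as does the three-dimensional problem, where the tangency points form curves.
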